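# A SHORT PROOF OF THE CONVERGENCE RATES OF BAYES FACTOR ESTIMATORS IN WAVELET REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the main theorem of Pensky and Sapatinas (2007), which bounds the $L^2$-risk over a Besov ball $B^r_{p,q}(A)$ of Bayes factor wavelet estimators tuned to that ball. The proof rests on one deterministic inequality and two elementary bounds on the marginal density. The errors are i.i.d. with mean zero and finite fourth moment, and no normal approximation is made. When $p\ge2$, or when the working error density is normal, we obtain the theorem as published, under fewer hypotheses. In the other cases the published statement is not always true. We prove it under two provisos that the original argument uses without listing, and show that neither can be omitted.

*Key words and phrases:* Bayes factor, Besov spaces, non-Gaussian errors, nonparametric regression, thresholding, wavelets.

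## 1. Introduction

Since the work of Donoho and Johnstone (1994, 1998), thresholding of empirical wavelet coefficients has been a standard way to estimate a function of inhomogeneous smoothness. The usual setting is

$$Y_i=f(i/n)+Z_i,\qquad i=1,\dots,n,\quad n=2^J. \tag{1.1}$$

We take the $Z_i$ to be i.i.d. with $EZ_1=0$, $EZ_1^2=\sigma^2>0$ and $EZ_1^4<\infty$. Among the Bayesian ways of choosing thresholds is the *Bayes factor* rule of Vidakovic (1998), which retains a coefficient when the posterior odds favor a nonzero value.

Abramovich, Amato and Angelini (2004) studied the risk of this rule for normal errors and priors. Pensky and Sapatinas (2007), hereafter PS, treated general error and prior densities in the framework that Pensky (2006) had developed for posterior means. Bochkina and Sapatinas (2006, 2009) then considered pointwise risks. Our subject is Theorem 1 of PS, of which we know no proof besides the original one. That proof derives threshold asymptotics from expansions of the marginal density, invokes a Gaussian risk bound, and splits the risk into ten terms. It also treats the wavelet errors as exactly normal at low and medium resolution levels.

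We use instead a single inequality, valid for any rule that keeps or kills a coefficient (Lemma 1). It contains a free exponent, and the values $0$, $p$ and $2$ handle the low, medium and high levels. The required information about the Bayes factor follows from unimodality (Lemma 2). A short truncation argument removes the need for normal errors (Lemma 3). We take from the literature only the basic properties of the wavelet system.

The tools have precedents. Lemma 1 is a variant of the deterministic thresholding inequality of Delyon and Juditsky (1996). Comparing the marginal density with the prior is a device of Johnstone and Silverman (2004a), and Bayes rules are compared with thresholding rules in Autin, Picard and Rivoirard (2006). The truncation goes back to Fuk and Nagaev (1971); see Averkamp and Houdré (2005) for truncation in wavelet regression. The sampling estimate in Lemma 4 is essentially due to Johnstone and Silverman (2004b), and is reproved for completeness. The three ranges of levels are those of PS.

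The paper is arranged as follows. Section 2 describes the estimator. Section 3 states the theorem, including the provisos needed when $p<2$, and shows that it fails without them. Section 4 compares the two proofs. All proofs are in the Appendix.

## 2. The Bayesian Model

As in assumption (A0) of PS, we use boundary coiflets with $s\ge2$ continuous derivatives and $s-1$ vanishing moments, and a fixed primary level $L$. We need the following properties; see Johnstone and Silverman (2004b; 2005, Sec. 5). We write $\|\cdot\|_p$ for both the $L^p[0,1]$ and the $\ell^p$ norm.

**(W1)** The $\phi_{Lk}$ and the $\psi_{jk}$, $j\ge L$, $0\le k<2^j$, form an orthonormal basis of $L^2[0,1]$. The $\phi_{Lk}$ and the $\psi_{jk}$ with $j<J$ span the same space as the orthonormal functions $\phi_{Jk}$. Each $\phi_{jk}$ and $\psi_{jk}$ is supported within $O(2^{-j})$ of $k2^{-j}$, and its $i$th derivative is $O(2^{j(i+1/2)})$ for $0\le i\le s$.

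**(W2)** The discrete wavelet transform of a vector $y$ consists of the coefficients of $\sum_k y_k^*\phi_{Jk}$ in this basis. Here $y_k^*=y_k$, except for boundedly many $k$ at each end, where $y_k^*$ is a fixed linear combination of boundedly many $y_i$ at that end. For $y_i=f(i/n)$, put $Pf=n^{-1/2}\sum_k y_k^*\phi_{Jk}$. Then $Pf=f$ for polynomials of degree less than $s$.

**(W3)** Let $\tilde\theta_j$ be the vector of level-$j$ wavelet coefficients of $f$, with $\tilde\theta_{L-1}$ the scaling coefficients. For $0<r<s$, the $B^r_{p,q}$ norm of $f$ is equivalent to the $\ell^q$ norm of the sequence $2^{j(r+1/2-1/p)}\|\tilde\theta_j\|_p$.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, $j$, $k$ or the function $f$ in the ball, and $n$ is large.

Transforming (1.1) gives empirical scaling coefficients $X_k$ and wavelet coefficients

$$X_{jk}=w_{jk}+e_{jk},\qquad w_{jk}=\sqrt n\,\langle Pf,\psi_{jk}\rangle,\qquad L\le j<J.$$

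By (W1) and (W2), each error, including that of $X_k$, has the form $\sum_i c_iZ_i$ with $\sum_i c_i^2\lesssim1$. The errors therefore have uniformly bounded fourth moments. For all but boundedly many $k$ at each level, $\psi_{jk}$ is supported away from the ends and $c_i=\langle\phi_{Ji},\psi_{jk}\rangle$, so that

$$\sum_i c_i^2=1,\qquad \max_i c_i^2\lesssim 2^j/n. \tag{2.1}$$

Inference uses a working density $\eta_j$ for $e_{jk}$, which need not be the true one. A priori, $w_{jk}$ either is zero or has density $u_j^{-1}\xi(\cdot/u_j)$, with odds $\beta_{j,n}$ in favor of zero. The density $\xi$ is symmetric, unimodal, positive and bounded. In the notation of PS, $u_j=\sqrt n/\nu_j$. The Bayes factor rule *keeps* an observed value $x$ if

$$g_j(x):=\int\eta_j(x-y)\,\xi(y/u_j)\,dy\;>\;u_j\,\beta_{j,n}\,\eta_j(x), \tag{2.2}$$

and *kills* it otherwise. Put $\hat w_{jk}=X_{jk}$ if $X_{jk}$ is kept, and $\hat w_{jk}=0$ if it is killed. The estimator is

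$$\hat f=n^{-1/2}\Big(\sum_k X_k\phi_{Lk}+\sum_{j=L}^{J-1}\sum_k\hat w_{jk}\psi_{jk}\Big).$$

We describe the rule by two numbers, possibly infinite:

$$t_j=\inf\{|x|:x\text{ is kept}\},\qquad T_j=\max\big(1,\ \sup\{|x|:x\text{ is killed}\}\big).$$

If (2.2) is a hard thresholding rule, then $T_j=\max(1,t_j)$, and $t_j/\sqrt n$ is the threshold $t_{j,n}$ of PS. Our upper bounds do not require this.

## 3. Optimality in Besov Spaces

### 3.1. The benchmark rate

Let $R_n=\sup E\|\hat f-f\|_2^2$, the supremum being over the ball $B^r_{p,q}(A)$ of radius $A$. For normal errors, the minimax rate is $n^{-2r/(2r+1)}$ (Donoho and Johnstone (1998)). We bound the factor $\Delta_n$ by which $R_n$ can exceed this rate.

### 3.2. Assumptions

Let $1\le p,q\le\infty$, $p^*=\min(p,2)$ and $1/p^*<r<s$. Put

$$\delta=\frac1{p^*}-\frac12,\qquad r'=r-\delta>\frac12,\qquad j_0=\frac{\log_2n}{2r+1},\qquad j_1=\frac r{r'}\,j_0 .$$

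A level is *low* if $j\le j_0$, *medium* if $j_0<j\le j_1$, and *high* if $j>j_1$. The hyperparameters are those of PS:

$$u_j=\frac{\sqrt n}{C_12^{mj}},\qquad \beta_{j,n}=u_j^{-a}.$$

Here $C_1>0$, and $(m,a)$ equals $(r+\frac12,a_1)$, $(m_2,a_2)$ and $(r+\frac12,a_3)$ on the three ranges, with

$$m_2=r+\frac12-\delta\Big(1+\frac1{2r}+\varepsilon\Big),\qquad\varepsilon>0 .$$

The working densities have *exponential* or *polynomial* descent:

$$\eta_j(x)=C_j\exp(-|x/\sigma_j|^\beta),\quad\beta>0, \tag{3.1}$$

$$\eta_j(x)=C_j(1+|x/\sigma_j|^2)^{-\varrho},\quad\varrho>1/2, \tag{3.2}$$

where $0<\underline\sigma\le\sigma_j\le\bar\sigma<\infty$. We retain three assumptions of PS, with constants independent of $j$ and $n$. The first two keep their labels, and the third is their condition (3.13).

**(A3)** $\eta_j(x)\lesssim\xi(x)$ for all $x$.

**(A4)** For some $\alpha>0$, $\exp(-x^2/2\sigma^2)\lesssim\eta_j(x)^\alpha$ for all $x$.

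**(A5)** There are $C_t,u_*>0$ such that $t_j\ge C_t/u_j$ at all high levels with $u_j\le u_*$.

### 3.3. Convergence rates of Bayes factor estimators

**Theorem 1.** *Let the assumptions of Section 3.2 hold, with $a_1<1$ and $a_2<1$, and consider two cases.*

(i) *The $\eta_j$ satisfy (3.1), with $\varepsilon>1/(\alpha r(1-a_2))$ if $\beta=2$. Put $\Delta_n=(\ln n)^{(2-p^*)/\beta}$.*

(ii) *The $\eta_j$ satisfy (3.2), and $a_1>1-\varrho/(r+1/2)$. Put $\Delta_n=n^\kappa$, where*

$$\kappa=\frac{(1-a_2)(2-p^*)^2}{8p^*\varrho(r+1/2)}\Big(1+\frac1{2r}+\varepsilon\Big).$$

*If $p<2$, assume also:*

**(B1)** *for each fixed $K$, $T_j^{2-p}=O(\Delta_n)$ uniformly over $j_0-K\le j\le j_0$;*

**(B2)** *in case* (ii), *$b:=(1-a_2)/(2\varrho)<1$ and $\omega:=pr'+b(2-p)m_2>0$.*

*Then*

$$R_n=O\big(n^{-2r/(2r+1)}\Delta_n\big). \tag{3.3}$$

*In case* (ii), *neither* (B1) *nor* (B2) *is needed if $\kappa\ge2\delta/(2r+1)$.*

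**Remark 1.** These are the rates of Theorem 1 of PS. We do not use their smoothness conditions (A1) and (A2), or their requirement in (i) that $\xi$ be normal or heavy-tailed. Their further restrictions on $a_2$ and $a_3$ are also unnecessary. Their conditions $r>r_p$ and (3.14) follow from $r>1/p^*$ and the standing assumption $EZ_1^4<\infty$.

**Remark 2.** PS use (B1) and (B2), although their statement lists neither. They bound the thresholds for all $j\le j_0$ by their Lemma 4. That lemma assumes $u_j\to\infty$, whereas $u_j\asymp1$ for the last low levels, and its conclusion there would give (B1). The inequality $b<1$ is assumed just before their (A.17). The inequality $\omega>0$ is what makes the first term of that sum dominate.

The first proviso usually holds automatically.

**Proposition 1.** *In cases* (i) *and* (ii), *each of the following implies* (B1):

(a) *(3.1) holds with $\beta>1$;*

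(b) *$\xi(C_1x)/\eta_j(x)\to\infty$ as $x\to\infty$, uniformly in $j$;*

(c) *(3.1) holds with $\beta=1$, and $C_1\le1$ or $a_1\le0$;*

(d) *$C_1$ is small enough.*

Parts (a) and (b) cover five of the six models in Table 1 of PS, for every $C_1$. Part (c) addresses the sixth, in which both densities are double-exponential.

### 3.4. Are the provisos needed?

**Proposition 2.** *Let $p<2$, and let the hypotheses of Theorem 1 other than* (B1) *and* (B2) *hold. In case* (ii), *let $\kappa<2\delta/(2r+1)$. Then (3.3) is false if either*

(a) *(2.2) is a hard thresholding rule at the low levels and* (B1) *fails; or*

(b) *we are in case* (ii), *and $b>1$ or $\omega<0$.*

For hard thresholding rules, Theorem 1 therefore gives part (i) of the published theorem in every instance in which it is true.

**Example.** Take $p=1$, $r=3/2$, $\eta_j(x)=\xi(x)=\frac12\exp(-|x|)$, $C_1=2$ and $(a_1,a_2,a_3)=(\frac12,0,2)$. For $x\ge0$ we have $\eta_j(x-y)\le\exp(y)\eta_j(x)$. Hence, when $u_j\le1/2$,

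$$\frac{g_j(x)}{u_j\eta_j(x)}\le\int\exp(u_jz)\,\xi(z)\,dz=\frac1{1-u_j^2}\le\frac43 .$$

Every value is thus killed at the high levels with $u_j\le1/2$. So (A5) holds, as do the other hypotheses of Theorem 1(i) of PS.

If $n$ is a power of $16$, then $j_0$ is an integer, $u_{j_0}=1/2$ and $\beta_{j_0,n}=\sqrt2>4/3$. Every value is then killed at level $j_0$ too. For small $c>0$, the function $c2^{-j_0}\psi_{j_0,0}$ lies in the ball and gives $R_n\ge c^2n^{-1/2}$. The published bound is $O(n^{-3/4}\ln n)$.

The situations in (b) also occur. Since $g_j\le u_j\eta_j(0)$, (A5) holds under (3.2) whenever $a_3\ge2\varrho$. One may then take $b=2$ with $p$ close to $2$. To get $\omega<0$, take $p=1$, $r=5/4$, $b=1/50$ and $\varepsilon=90$.

## 4. Discussion and Concluding Remarks

Table 1 shows what replaces each part of the original argument. Lemmas 1 and 2 and three geometric sums are the core of the new proof.

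Table 1. Ingredients of the two proofs.

| Step | Pensky and Sapatinas (2007) | Present paper |
|---|---|---|
| Bayes factor | Monotonicity, asymptotic expansions, a separate normal–normal formula | Two bounds from unimodality |
| Risk | Gaussian risk bound and a ten-term decomposition | One deterministic inequality |
| Errors for $j\le j_1$ | Taken to be exactly normal | Actual errors, by truncation |
| Sampling error | Quoted | Proved directly |

Under the convention of PS that the errors are normal for $j\le j_1$, Lemma 3 reduces to the normal tail bound. Its proof is included so that the theorem holds for model (1.1) itself.

The equality cases $b=1$ and $\omega=0$ of (B2) lie outside the original argument. Remark 3 covers $b=1$ for priors with heavier tails than $\eta_j$, and $\omega=0$ for $q\le p$. We make no claim about the other equality cases, or about non-thresholding rules that violate (B1).

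## Appendix. Proofs

### A.1. The risk of a keep-or-kill rule

Let $Q_j=\sum_kE(\hat w_{jk}-w_{jk})^2$. Zeroth powers, including $0^0$ and $\infty^0$, equal one.

**Lemma 1.** *Fix $0<\rho<1$. For $0\le v\le2$ and finite $0\le\lambda\le\rho t_j$,*

$$Q_j\lesssim T_j^{2-v}\sum_k|w_{jk}|^v+\sum_kE(|e_{jk}|-\lambda)_+^2. \tag{A.1}$$

**Proof.** Drop the indices and put $D=|\hat w-w|$. If $X=w+e$ is killed, then $D=|w|\le T+|e|$. If it is kept, then $D=|e|$ and $\lambda\le\rho|X|\le|w|+\rho|e|$, so $(1-\rho)D\le|w|+|e|-\lambda$. In both cases,

$$(1-\rho)D\le\min(|w|,\,T+|e|)+(|e|-\lambda)_+ .$$

The square of the minimum is at most $|w|^v(T+|e|)^{2-v}\le|w|^vT^{2-v}(1+|e|)^2$. Square, take expectations and sum over $k$. ∎

We call the two terms of (A.1) the *signal* term and the *noise* term.

### A.2. Bounds on the thresholds, the errors and the coefficients

**Lemma 2.** *Let $\beta_{j,n}=u_j^{-a}$ with $a<1$. There is a constant $U$, not depending on $C_1$, such that for $u_j\ge U$,*

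$$t_j^2\ge2\sigma^2\alpha(1-a)\ln u_j-O(1),$$

$$T_j\lesssim\begin{cases}(\ln u_j)^{1/\beta}&\text{under (3.1)},\\ u_j^{(1-a)/(2\varrho)}&\text{under (3.2), if }1-a<2\varrho.\end{cases}$$

**Proof.** Drop the index on $g$, $\eta$ and $u$, and let $x\ge0$. Then

$$g(x)\le\xi(0),\qquad\text{and}\qquad g(x)\ge\xi(x/u)\int_0^1\eta\;\gtrsim\;\xi(x/u)\quad\text{for }x\ge1. \tag{A.2}$$

The second bound comes from restricting the integral in (2.2) to $x-1\le y\le x$.

If $x$ is kept, the first bound gives $\eta(x)\lesssim u^{a-1}$. By (A4), $\exp(-x^2/2\sigma^2)\lesssim u^{-\alpha(1-a)}$, which bounds $t_j$.

If $x\ge1$ is killed, the second bound and (A3) give $\eta(x/u)/\eta(x)\lesssim u^{1-a}$. Put $z=x/\sigma_j$. Under (3.1), the left side is $\exp\{z^\beta(1-u^{-\beta})\}$, so $z^\beta\lesssim\ln u$ for $u\ge2$. Under (3.2), it is at least $\{\min(z,u)^2/2\}^\varrho$, so $\min(z,u)\lesssim u^{(1-a)/(2\varrho)}$. As this exponent is less than one, the minimum equals $z$ for large $u$. ∎

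**Lemma 3.** *Uniformly in $\lambda\ge1$,*

$$\sum_kE(|e_{jk}|-\lambda)_+^2\lesssim2^j\exp(-\lambda^2/2\sigma^2)+\lambda^64^j/n+1 .$$

**Proof.** The last term accounts for the $k$ not covered by (2.1). For any other $k$, write $e=e_{jk}=\sum_ic_iZ_i$. Let $V_i$ be $c_iZ_iI(|c_iZ_i|\le\lambda^{-3})$ minus its mean, and let $V=\sum_iV_i$. Then

$$E(e-V)^2\le\lambda^6\sum_iE(c_iZ_i)^4\lesssim\lambda^62^j/n .$$

Also $|V_i|\le2\lambda^{-3}$ and $\sum_iEV_i^2\le\sigma^2$. Put $z=\lambda/\sigma^2$. Independence and the inequality $\exp(y)\le1+y+\frac12y^2\exp|y|$ give

$$E\exp(\pm zV)\le\exp\Big\{\frac{\lambda^2}{2\sigma^2}\exp\Big(\frac2{\sigma^2\lambda^2}\Big)\Big\}\lesssim\exp\Big(\frac{\lambda^2}{2\sigma^2}\Big).$$

Since $y_+^2\le2z^{-2}\exp(zy)$, it follows that $E(|V|-\lambda)_+^2\lesssim\exp(-\lambda^2/2\sigma^2)$. Finally, $(|e|-\lambda)_+\le(|V|-\lambda)_++|e-V|$. ∎

**Lemma 4.** *Let $p\le2$, $f\in B^r_{p,q}(A)$ and $H_j=\sqrt n\,2^{-jr'}$. Then $\|f-Pf\|_2\lesssim n^{-r'}$, and the vector $w_j=(w_{jk})_k$ satisfies $\|w_j\|_p\lesssim H_j$.*

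**Proof.** Let $f_j$ be the level-$j$ part of the expansion of $f$. By (W3), $\|\tilde\theta_j\|_p\lesssim2^{-jr'}$. The supports at each level have bounded overlap, so $\|f_j\|_p\lesssim2^{-jr}$. The series $\sum_jf_j$ converges uniformly because $r>1/p$.

Let $j<J$. The operator $P$ is local at scale $1/n$, bounded in the supremum norm, and exact on polynomials of degree less than $s$. By Taylor's formula, $\psi_{jk}-P\psi_{jk}$ is $O(2^{j/2}(2^j/n)^s)$, and it is supported within $O(2^{-j})$ of $k2^{-j}$. The same applies to the $\phi_{Lk}$. Hence $\|f_j-Pf_j\|_p\lesssim(2^j/n)^s2^{-jr}$.

For $j\ge J$, each support contains $O(1)$ design points, so

$$\|Pf_j\|_p^p\lesssim n^{-1}\sum_i|f_j(i/n)|^p\lesssim n^{-1}2^{jp/2}\|\tilde\theta_j\|_p^p\lesssim(2^j/n)\,2^{-jrp}.$$

Summing over $j$, with $1/p<r<s$, gives $\|f-Pf\|_p\lesssim n^{-r}$. Since $\|\tilde\theta_j\|_2\le\|\tilde\theta_j\|_p$, the same argument applies with $(2,r')$ in place of $(p,r)$, which proves the first claim. Hölder's inequality on each support gives the second:

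$$n^{-1/2}\|w_j\|_p\lesssim\|\tilde\theta_j\|_p+2^{j\delta}\|f-Pf\|_p\lesssim\|\tilde\theta_j\|_p+2^{-jr'}(2^j/n)^r.\qquad∎ \tag{A.3}$$

### A.3. Proofs of the statements in Section 3

**Proof of Theorem 1.** For $p>2$, the ball is contained in a ball of $B^r_{2,q}$, so we may assume $p\le2$. Put $N=2^{j_0}=n^{1/(2r+1)}$. By Parseval's identity, Lemma 4 and $r'>1/2$,

$$nE\|\hat f-f\|_2^2\lesssim1+\sum_jQ_j .$$

It thus suffices to show that $\sum_jQ_j\lesssim N\Delta_n$. Lemma 4 also gives

$$\sum_k|w_{jk}|^p\lesssim H_j^p=N2^{-pr'(j-j_0)},\qquad\sum_kw_{jk}^2\lesssim H_j^2=N2^{-2r'(j-j_1)}. \tag{A.4}$$

*Low resolution levels.* Here $u_j\asymp2^{(j_0-j)(r+1/2)}$. Where $u_j\ge U$, Lemma 2 gives $T_j\lesssim u_j^\gamma$ for some $\gamma<1/(2r+1)$. In case (ii), this is exactly the condition on $a_1$. Lemma 1 with $v=0$ and $\lambda=0$ yields

$$Q_j\lesssim2^jT_j^2\lesssim N2^{-(j_0-j)\{1-\gamma(2r+1)\}},$$

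which sums to $O(N)$. The other low levels have $j_0-j=O(1)$. For them, $v=p$ and $\lambda=0$ give $Q_j\lesssim NT_j^{2-p}\lesssim N\Delta_n$, by (B1) if $p<2$ and trivially if $p=2$.

*Medium resolution levels.* These occur only if $p<2$, and we take $v=p$. We may assume that $\alpha(1-a_2)\varepsilon>1/r$. Indeed, this is a hypothesis when $\beta=2$, (A4) excludes $\beta>2$, and in all other cases (A4) holds for every $\alpha$.

Since $m_2=(r+\frac12)r'/r-\delta\varepsilon$,

$$C_1u_j=2^{(j_1-j)(r+1/2)r'/r+\delta\varepsilon j}\ge2^{\delta\varepsilon j}.$$

Define $\lambda_j>0$ by $\exp(-\lambda_j^2/2\sigma^2)=2^{-j\delta/r}$. By Lemma 2, $1\le\lambda_j\le\rho t_j$ for a fixed $\rho<1$ and all large $n$. By Lemma 3, the noise terms sum to at most a constant times

$$\sum_{j\le j_1}\big(2^{jr'/r}+j^34^j/n+1\big)\lesssim N+(\ln n)^3N^{1+2(\delta/r'-r)}\lesssim N,$$

because $\delta/r'<2\delta\le1/p<r$.

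The signal terms are $O(T_j^{2-p}H_j^p)$. In case (i), $\ln u_j\lesssim\ln n$, so Lemma 2 gives $T_j^{2-p}\lesssim\Delta_n$. By (A.4), they sum to $O(N\Delta_n)$. In case (ii), $T_j\lesssim u_j^b$ because $b<1$. Now $u_j\asymp N^{r+1/2-m_2}2^{-m_2(j-j_0)}$ and $(2r+1)\kappa=b(2-p)(r+\frac12-m_2)$, so

$$u_j^{b(2-p)}H_j^p\asymp N\Delta_n\,2^{-\omega(j-j_0)}. \tag{A.5}$$

This sums to $O(N\Delta_n)$ because $\omega>0$.

*High resolution levels.* Take $v=2$. If $u_j\le u_*$, then (A5) permits $\lambda=C_t/(2u_j)$, and

$$E(|e_{jk}|-\lambda)_+^2\le E|e_{jk}|^3/\lambda\lesssim u_j .$$

If $u_j>u_*$, the choice $\lambda=0$ also gives the bound $O(u_j)$. Thus

$$Q_j\lesssim H_j^2+2^ju_j\lesssim N2^{-2r'(j-j_1)}+N2^{-(r-1/2)(j-j_0)},$$

which sums to $O(N)$. This proves (3.3).

The provisos were used only for signal terms with $j_0-O(1)\le j\le j_1$. Taking $v=2$ there instead bounds the sum of these terms by $O(nN^{-2r'})=O(N^{1+2\delta})$. This is $O(Nn^\kappa)$ when $\kappa\ge2\delta/(2r+1)$, which proves the last assertion. ∎

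**Remark 3.** One may allow $b=1$ in (B2) if $y^{2\varrho}\xi(y)\to\infty$ as $y\to\infty$. By (A.2), a killed $x\ge1$ then satisfies $\xi(x/u_j)\lesssim(x/u_j)^{-2\varrho}$, so $T_j\lesssim u_j$ still holds. One may allow $\omega=0$ if $q\le p$. By (A.3), we then have $\sum_j(\|w_j\|_p/H_j)^p\lesssim1$, which replaces the geometric decay in (A.5).

**Proof of Proposition 1.** For $j_0-K\le j\le j_0$ we have $1/C_1\le u_j\lesssim1$, and a killed $x\ge0$ satisfies $g_j(x)/\eta_j(x)\le u_j^{1-a_1}\lesssim1$. We show that such $x$ are bounded.

For (a), restrict the integral in (2.2) to $1\le y\le2$. This gives $g_j(x)\ge\xi(2C_1)\eta_j(x-1)$ for $x\ge2$, and $\eta_j(x-1)/\eta_j(x)\to\infty$ uniformly in $j$. For (b), (A.2) gives $g_j(x)\gtrsim\xi(C_1x)$ for $x\ge1$. For (d), Lemma 2 applies once $C_1\le1/U$.

For (c), restrict the integral to $|y|\le x$:

$$\frac{g_j(x)}{u_j\eta_j(x)}\ge\int_{|z|\le x/u_j}\cosh(u_jz/\sigma_j)\,\xi(z)\,dz .$$

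If $u_j\ge1$, the integrand is bounded away from zero by (A3), so the integral is $\gtrsim x$. If $u_j<1$, then $C_1>1$, so $a_1\le0$ and $\beta_{j,n}\le1$. The integral is then at least $\int_{|z|\le x}\cosh(z/(C_1\bar\sigma))\xi(z)\,dz$, which exceeds one for large $x$. ∎

**Proof of Proposition 2.** Suppose that, along a sequence of $n$, we have $j_0-O(1)\le j<J$ and $\tau\to\infty$ with $\tau\le\min(t_j,H_j)$. We claim that

$$nR_n\gtrsim\tau^{2-p}H_j^p. \tag{A.6}$$

Let $M=\lfloor(H_j/\tau)^p\rfloor$. By (A.4), $1\le M\le2^j$ for large $n$. For a small fixed $c\le1/2$, the function $f=c\tau n^{-1/2}\sum_{k<M}\psi_{jk}$ lies in the ball, by (W3). For $k<M$, Lemma 4 gives $w_{jk}=c\tau+o(1)$. By Chebyshev's inequality, $X_{jk}$ is killed with probability tending to one, uniformly in these $k$. Hence $nR_n\gtrsim M\tau^2$, which is (A.6).

Our hypotheses give $\Delta_n=o(N^{2\delta})$. For $|j-j_0|=O(1)$, we have $H_j^p\asymp N$ and $H_j^{2-p}\asymp N^{2\delta}$. Taking $\tau=\min(t_j,H_j)$ in (A.6), we see that (3.3) fails whenever

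$$t_j^{2-p}/\Delta_n\ \text{ is unbounded on levels with }|j-j_0|=O(1). \tag{A.7}$$

This proves (a).

For (b), the first bound in (A.2) gives $t_j\gtrsim u_j^b\to\infty$ at the medium levels. At the first of these levels, $u_j^{b(2-p)}\asymp\Delta_n$, and $u_j^b$ is smaller than $H_j$ by a power of $n$.

Suppose that $\omega<0$. For a small fixed $h>0$, the level $j=\lceil(1+h)j_0\rceil$ is medium and still has $u_j^b\le H_j$. Take $\tau$ to be a small multiple of $u_j^b$. Then (A.5) and (A.6) give $nR_n\gtrsim N^{1-\omega h}\Delta_n$, so (3.3) fails.

Suppose that $b>1$, so that $-a_2=2\varrho b-1>0$. Split the integral in (2.2) at $|y|=x/2$. Unimodality gives $\xi(y)\le1/(2|y|)$, so for $x\ge1$,

$$g_j(x)\le\xi\big(x/(2u_j)\big)+u_j\eta_j(x/2)\lesssim u_j/x+u_j\eta_j(x).$$

At a medium level, a kept $x>0$ exceeds one and therefore satisfies $u_j^{2\varrho b-1}\lesssim x^{2\varrho-1}$. Thus $t_j\gtrsim u_j^{b'}$ with $b'=(2\varrho b-1)/(2\varrho-1)>b$, and (A.7) holds at the first medium level. ∎
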